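# A SHARP CODIMENSION BOUND FOR LOCALIZING CONVEXITY IN THE SCHWARZKOPF MULTIPLIER RULE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiplier rules for control problems with mixed constraints usually rest on a rank condition. Schwarzkopf's rule, as extended by Clarke, Ledyaev and de Pinho, requires instead that the constraint function cover a ball along the optimal trajectory, and that the joint range of the dynamics and the constraint function be convex throughout a tube about it. We ask whether convexity, too, may be assumed along the trajectory alone. We take a compact control set and continuous data that are continuously differentiable in the state, and we suppose that along the trajectory the control parametrizes the joint range in a one-to-one manner. If that range has codimension at most one at every instant, we prove that the rule holds, for arbitrary closed constraint and endpoint sets. In codimension two it can fail, even with a single equality constraint, autonomous $C^\infty$ data and a free right endpoint. It can also fail there for polynomial data with a semialgebraic endpoint set.

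**Key words.** optimal control, mixed constraints, multiplier rule, covering, topological degree, counterexamples

**AMS subject classifications.** 49K15, 49K21, 34A09

## 1. Introduction.

Consider a control system $x'=f_t(x,u)$, $u\in U$, subject to a mixed constraint $\theta_t(x,u)\in\Phi_t$, where $x\in\mathbb R^n$ and $\theta$ has values in $\mathbb R^\kappa$. Most necessary conditions for such systems assume that $D_u\theta$ has full rank, or some related constraint qualification. Clarke and de Pinho [7] give a general theorem of this kind, and weaker qualifications appear in [14, 15]. For nonregular inequality constraints, the multipliers may be measures or charges [3, 10].

Schwarzkopf [17] found another route to summable multipliers, which was pursued in [9] and then corrected and extended by Clarke, Ledyaev and de Pinho [8]. It has two hypotheses. The first is that $\theta_t(x_*(t),\cdot)$ cover a ball, where $x_*$ is the optimal arc. The second is that the set
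$$G_t(x):=\{(f_t(x,u),\theta_t(x,u)):u\in U\}\subset\mathbb R^{n+\kappa}$$
be convex for all $x$ near $x_*(t)$.

The covering hypothesis and the conclusions refer only to $x_*$, so one may ask whether convexity is needed anywhere else. An example in [8] shows that it cannot be dropped altogether, but there the set $G_t(x_*(t))$ is itself nonconvex. This article answers the question when $U$ is compact, the data are continuous and continuously differentiable in $x$, and the control parametrizes $G_t(x_*(t))$ in a one-to-one manner. (Without the last condition the answer is negative for elementary reasons.)

Under these assumptions, convexity along $x_*$ suffices when $G_t(x_*(t))$ has codimension zero or one for every $t$ (Theorem 3.1). It does not suffice in codimension two, even if the nearby sets are convex to infinite order (Theorem 3.2). When the endpoint set is convex, any codimension is permitted, provided the dimensions of the nearby sets exceed the least dimension along $x_*$ by at most one. That bound is also best possible.

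No implicit function theorem is available here, and the sets of feasible velocities may be neither convex nor lower semicontinuous in $x$. We solve the constraint by degree theory, select connected sets of solutions, and apply a fixed point theorem. The ingredients have the following antecedents. Fixed point arguments for multiplier rules are used by Halkin [12], stable connected sets of solutions go back to Kinoshita [13], and implicit differential equations with zero-dimensional solution sets are treated in [4]. Time partitions that vary continuously with a parameter come from [1, 6]; see also [11]. The second and third counterexamples exhibit an obstruction discovered by Bressan [5], and use a Lipschitz variant of a classical multifunction having no continuous selection [2, Ch. 1].

We write $N^L$, $N^C$, $T^C$ and $\partial_L$ for the limiting normal cone, the Clarke normal and tangent cones, and the limiting subdifferential [16]. Closed balls are denoted by $B(x,r)$, and $\dim S$ is the dimension of the affine hull of $S$.

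## 2. Preliminaries.

The problem under study is

$$(Q)\qquad\begin{cases}\text{Minimize }\ell(x(a),x(b))\text{ subject to}\\ x'(t)=f_t(x(t),u(t)),\quad \theta_t(x(t),u(t))\in\Phi_t,\quad u(t)\in U_t\quad\text{a.e.},\\ (x(a),x(b))\in E,\end{cases}$$

where $x$ is an arc (an absolutely continuous function) and $u$ is measurable. We set $g=(f,\theta)$ and $G_t(x)=g_t(x,U_t)$. An admissible process $(x_*,u_*)$ is a *local minimum* if, for some $\epsilon>0$, it is optimal among admissible processes with $\|x-x_*\|_\infty\le\epsilon$ and $\|x'-x_*'\|_1\le\epsilon$.

Put $H_t(x,u)=\langle p(t),f_t(x,u)\rangle-\langle\lambda(t),\theta_t(x,u)\rangle$. We say that the **multiplier rule** holds if there are an arc $p$, a number $\lambda_0\ge0$ and a summable function $\lambda$ such that $\lambda_0+\|p\|_\infty=1$,
$$(p(a),-p(b))\in\lambda_0\,\partial_L\ell(x_*(a),x_*(b))+N^L_E(x_*(a),x_*(b)),\tag{2.1}$$
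and, for almost every $t$,
$$\lambda(t)\in N^C_{\Phi_t}\big(\theta_t(x_*(t),u_*(t))\big),\tag{2.2}$$
$$-p'(t)=\nabla_xH_t(x_*(t),u_*(t)),\tag{2.3}$$
$$H_t(x_*(t),u)\le H_t(x_*(t),u_*(t))\quad\forall u\in U_t.\tag{2.4}$$

The following is a special case of [8, Theorem 3.1]. We shall apply it only to a linear system.

**THEOREM 2.1.** *Let $(x_*,u_*)$ be a local minimum. Let $\ell$ be locally Lipschitz, $E$ closed, and $\Phi$ measurable and closed-valued. Let the graph of $U$ and the maps $(t,u)\mapsto g_t(x,u)$ be $\mathcal L\times\mathcal B$ measurable. Suppose that $g_t(\cdot,u)$ is $C^1$, that $g$ and $D_xg$ are uniformly bounded for $x\in B(x_*(t),\epsilon)$ and $u\in U_t$, and that for some $\delta>0$*
$$\theta_t(x_*(t),U_t)\supset B\big(\theta_t(x_*(t),u_*(t)),\delta\big)\quad\text{a.e.}\tag{2.5}$$
*If, for almost every $t$, the set $G_t(x)$ is convex for all $x\in B(x_*(t),\epsilon)$, then the multiplier rule holds.*

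We also need two facts about closed sets $E$ and $S$ that contain $0$ and satisfy $N^L_E(0)\cap-N^L_S(0)=\{0\}$; see [16, 9.43, 9.44, 10.9]. First, there is a constant $M$ such that
$$\operatorname{dist}\big(z,E\cap(S+h)\big)\le M\operatorname{dist}(z,S+h)\quad\text{for all small }z\in E\text{ and all small }h.\tag{2.6}$$
Second, if $\ell$ is locally Lipschitz and $\ell(z)\ge\ell(0)-o(|z|)$ on $E\cap S$, then
$$0\in\partial_L\ell(0)+N^L_E(0)+N^L_S(0).\tag{2.7}$$

**Connected sets of zeros.** Let $\Omega$ be a compact metric space. Call a map from $[a,b]\times\Omega$ to a separable metric space *almost continuous* if it is measurable in $t$ and if, for each $\omega$, it is continuous in the second variable at $\omega$ for almost every $t$. The exceptional set may depend on $\omega$. Countable sets carry the discrete metric.

**LEMMA 2.2.** *Let $\alpha_1,\alpha_2,\dots$ be nonnegative almost continuous functions, at least one of which is positive at each $(t,\omega)$. Then there is an almost continuous index $\iota(t,\omega)$ such that $\alpha_{\iota(t,\omega)}(t,\omega)>0$.*

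*Proof.* Replacing $\alpha_i$ by $\min(\alpha_i,2^{-i})$ and dividing by the sum, we may assume that $\sum\alpha_i=1$. Let $s_i=\alpha_1+\dots+\alpha_i$ and $s_0=0$. By dominated convergence, each set $\{s_i(\cdot,\omega):\omega\in\Omega\}$ is compact in $L^1$.

Let $\mathcal T$ be the complete metric space $L^1([a,b];[0,1])$. Given a compact set $\mathcal K\subset L^1$ and $c>0$, let $\mathcal N$ consist of those $\tau\in\mathcal T$ that agree with some member of $\mathcal K$ on a set of measure at least $c$. Passing to almost everywhere convergent subsequences shows that $\mathcal N$ is closed.

We claim that $\mathcal N$ has empty interior. Otherwise there are $\tau$ and $\beta\in(0,1)$ such that $(1-\beta)\tau(t)+\beta\{jt\}$ belongs to $\mathcal N$ for every integer $j$, where braces denote the fractional part. Then $\{jt\}=h_j(t)$ on a set of measure at least $c$, where the $h_j$ lie in a compact subset of $L^1$. Let $\eta>0$, and approximate a cluster point of the $h_j$ by a step function $h$. We obtain, for infinitely many $j$, that $|\{jt\}-h(t)|<\eta$ on a set of measure at least $c/2$. But the upper limit of the measures of these sets is at most $2\eta(b-a)$. For small $\eta$ this is a contradiction.

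By Baire's theorem, some $\tau\in\mathcal T$ differs almost everywhere from $0$, from $1$, and from each of the functions $s_i(\cdot,\omega)$. We may take $0<\tau<1$ everywhere. Define $\iota=\iota(t,\omega)$ by
$$s_{\iota-1}(t,\omega)\le\tau(t)<s_\iota(t,\omega).$$
Then $\alpha_\iota>0$. For a given $\omega$ and almost every $t$, both inequalities are strict and persist near $\omega$. □

Let $\mathbb B$ be the closed unit ball of $\mathbb R^d$. The next result takes the place of an implicit function theorem.

**PROPOSITION 2.3.** *Let $\Psi:[a,b]\times\Omega\to C(\mathbb B,\mathbb R^d)$ be almost continuous, with $|\Psi(t,\omega)(\eta)-\eta|\le1/2$ on $\mathbb B$. Then there are nonempty compact connected sets $\Sigma(t,\omega)$ of zeros of $\Psi(t,\omega)$, measurable in $t$, such that for each $\omega$, for almost every $t$, the multifunction $\Sigma(t,\cdot)$ is upper semicontinuous at $\omega$.*

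*Proof.* Let $\mathcal O$ be the countable family of connected subsets of $\mathbb B$ that are finite unions of open balls with rational centers and radii. Say that $O\in\mathcal O$ is *$k$-good* for $\psi\in C(\mathbb B,\mathbb R^d)$ if
$$0\notin\psi(\partial O),\qquad\deg(\psi,O,0)\ne0,\qquad\max_{\overline O}|\psi|<2^{1-k}.$$
This is an open condition on $\psi$. The open unit ball $O_0$ is $0$-good for every $\Psi(t,\omega)$.

Every $k$-good set $O$ contains a $(k+1)$-good one. Indeed, cover the compact set of zeros in $O$ by finitely many rational balls whose closures lie in $O\cap\{|\psi|<2^{-k}\}$. The components of their union belong to $\mathcal O$ and have no zeros on their boundaries. Their degrees add up to $\deg(\psi,O,0)$, so one of these degrees is nonzero.

Suppose that $O_k(t,\omega)$ is almost continuous and $k$-good for $\Psi(t,\omega)$. If $O\subset O_k(t,\omega)$, let $\alpha_O(t,\omega)$ be the distance from $\Psi(t,\omega)$ to the set of maps for which $O$ is not $(k+1)$-good. Otherwise let $\alpha_O(t,\omega)=0$. Lemma 2.2 provides an almost continuous, $(k+1)$-good choice $O_{k+1}(t,\omega)\subset O_k(t,\omega)$.

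Set $\Sigma=\bigcap_k\overline{O_k}$. This is a decreasing intersection of nonempty compact connected sets, so it is such a set itself. It consists of zeros and is measurable in $t$. Any neighborhood of $\Sigma(t,\omega)$ contains some $\overline{O_k(t,\omega)}$, and for almost every $t$ each $O_k(t,\cdot)$ is constant near $\omega$. This gives the upper semicontinuity. □

## 3. The main theorem.

Let $(x_*,u_*)$ be a local minimum for $(Q)$.

**Hypotheses for Theorem 3.1.**

**[A1]** $\ell$ is locally Lipschitz, $E$ is closed, and $\Phi$ is measurable and closed-valued.

**[A2]** $U_t\equiv U$ is compact, and $g$ and $D_xg$ are continuous in $(t,x,u)$.

**[A3]** The covering condition (2.5) holds for some $\delta>0$.

**[A4]** For every $t$, the map $g_t(x_*(t),\cdot)$ is one-to-one on $U$, and its image $G_t(x_*(t))$ is convex.

We define
$$d:=\min_{t\in[a,b]}\dim G_t(x_*(t)).$$

**THEOREM 3.1.** *Under* [A1]–[A4], *the multiplier rule holds in each of the following cases:*

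(a) $d\ge n+\kappa-1$;

(b) *$E$ is convex, and $\dim G_t(x)\le d+1$ for all $t$ and all $x\in B(x_*(t),\epsilon)$.*

For example, (a) applies to the zero process of the system $s'=v$, $y'=s^2u$, $u^3-y=0$, with real states $s,y$ and controls $u,v\in[-1,1]$. Here the rank condition fails, $G_t(s,y)$ is nonconvex for $s\ne0$, and the feasible velocity $s^2y^{1/3}$ is not Lipschitz.

*Proof.* We assume that the rule fails and construct admissible processes of lower cost. Note that $\dim G_t(x)\le d+1$ near $x_*$ in both cases.

*Step 1: Normalization.* Replace $g_t(x,u)$ by $g_t(x_*(t)+x,u)-g_t(x_*(t),u_*(t))$, and translate $\Phi_t$, $E$ and $\ell$ accordingly. Then $x_*=0$, $\ell(0)=0$, and $0$ belongs to $G_t:=G_t(0)$. Fixed null sets of values of $t$ will be discarded without comment. Choose $r$ with $G_t\subset B(0,r)$ for all $t$.

Let $\sigma_t:G_t\to U$ be the inverse of $g_t(0,\cdot)$, and write $J_t=D_xg_t(0,u_*(t))$, with components $A_t$ (for $f$) and $C_t$ (for $\theta$). By [A2], [A4] and compactness, the maps $\sigma_t$ have a common modulus of continuity. Hence there is a nondecreasing function $\varpi$ with $\varpi(0+)=0$ such that
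$$|g_t(x,\sigma_t(y))-y-J_tx|\le\varpi(|x|+|y|)\,|x|\qquad(|x|\le1,\ y\in G_t).\tag{3.1}$$

*Step 2: The linearized system.* Consider the pairs $(\xi,y)$, with $\xi$ an arc and $y=(v,w)$ measurable, such that for some constant $\Lambda>0$
$$\xi'=A_t\xi+v,\qquad C_t\xi+w\in T^C_{\Phi_t}(0),\qquad y(t)\in\Lambda G_t\quad\text{a.e.}\tag{3.2}$$
Their endpoints $(\xi(a),\xi(b))$ form a convex cone $R\subset\mathbb R^{2n}$. Let $L$ be its span, and let $\Pi$ be the orthogonal projection onto $L^\perp$.

Conditions (2.4) and (2.5) imply $\delta|\lambda|\le r|p|$ a.e. By Gronwall's lemma,
$$\text{if }(p,\lambda)\text{ satisfies (2.3), (2.4) and }p\text{ vanishes somewhere, then }(p,\lambda)=0.\tag{3.3}$$

Let $q\in\mathbb R^{2n}$ be nonnegative on $R$. Then the zero process minimizes $\langle q,(\xi(a),\xi(b))\rangle$ subject to (3.2) with $\Lambda=1$ and free endpoints. Theorem 2.1 applies to this problem, and its cost multiplier is nonzero by (3.3). We obtain $(p,\lambda)$ satisfying (2.2)–(2.4) for $(Q)$, with $(p(a),-p(b))=q$. Since the rule fails for $(Q)$, it follows that
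$$\lambda_0\ge0,\quad q\in\lambda_0\,\partial_L\ell(0)+N_E^L(0),\quad q\ge0\text{ on }R\quad\Longrightarrow\quad(\lambda_0,q)=0.\tag{3.4}$$

We claim that $\dim L^\perp\le1$ in case (a). If $q\in L^\perp$, both $q$ and $-q$ give rise to pairs as above, and the sum of these pairs is zero by (3.3). Thus the pair associated with $q$ satisfies $(p(t),-\lambda(t))\perp G_t$ a.e. Now take $q_1,q_2\in L^\perp$. Since $\dim G_t^\perp\le1$, a nontrivial linear combination of the two associated pairs vanishes at some instant. This combination satisfies (2.3) and (2.4), so it vanishes identically. Hence $q_1$ and $q_2$ are dependent, as claimed.

*Step 3: Endpoints of lower cost.* By (3.4), the estimate (2.6) holds for $S=\overline R$ and for $S=L$, with a common $M$, while (2.7) is false for $S=\overline R$. So there are $\nu>0$ and nonzero points $z_j\to0$ in $E\cap\overline R$ with $\ell(z_j)\le-2\nu\varepsilon_j$, where $\varepsilon_j=|z_j|$.

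Let $k_\ell$ be a Lipschitz constant for $\ell$ near $0$. Choose $e$ in the relative interior of $R$ with $k_\ell M|e|\le\nu$. By (2.6), for large $j$ there is $z_j'\in E\cap(\overline R+\varepsilon_je)$ within distance $M\varepsilon_j|e|$ of $z_j$. Then $z_j'\in L$ and
$$\ell(z_j')\le-\nu\varepsilon_j.\tag{3.5}$$
Along a subsequence, $z_j'/\varepsilon_j$ converges to a point $\hat z\in\overline R+e$. This point lies in the relative interior of $R$.

For large $j$ there is a continuous map $\gamma_j$, defined on the unit ball of $L^\perp$, such that
$$\varepsilon_j\gamma_j(h)\in E,\qquad\Pi\gamma_j(h)=h,\qquad|\gamma_j(h)-z_j'/\varepsilon_j|\le M|h|.\tag{3.6}$$
To see this, put $E(h)=E\cap(L+h)$ for $h\in L^\perp$. By (2.6), any small point of $E(h)$ is within $M|h'-h|$ of $E(h')$, for small $h'$. There are three cases.

- If $L^\perp=\{0\}$, take $\gamma_j(0)=z_j'/\varepsilon_j$.
- If $E$ is convex, let $\varepsilon_j\gamma_j(h)$ be the point of $E(\varepsilon_jh)$ nearest to $z_j'$. It is unique, and it is continuous in $h$ by the estimate just given and the closedness of $E$.
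- If $\dim L^\perp=1$, start at $z_j'$ and apply the estimate $k$ times in each direction, with increments of length $\varepsilon_j/k$. Interpolate linearly and let $k\to\infty$. The Arzelà–Ascoli theorem gives an $M$-Lipschitz path in $E$, and rescaling it gives $\gamma_j$.

*Step 4: A uniform slice of $G_t$.* We show that there are bounded measurable functions $c_t\in\mathbb R^n$, $S_t\in\mathbb R^{(n+\kappa)\times d}$ and $P_t\in\mathbb R^{d\times(n+\kappa)}$ with
$$(c_t,0)+S_t\mathbb B\subset G_t,\qquad P_tS_t=I,\qquad\ker P_t\subset\mathbb R^n\times\{0\}.\tag{3.7}$$

By [A2] and [A3], the projection of $G_t$ on $\mathbb R^\kappa$ contains a ball of radius $\delta$ for every $t$. At any given instant we may therefore choose $u_0,\dots,u_d\in U$ such that the $d$ vectors $g_t(0,u_i)-g_t(0,u_0)$ are independent and their $\theta$-components span $\mathbb R^\kappa$. These vectors can be completed to a basis by vectors of $\mathbb R^n\times\{0\}$.

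The differences are continuous in $t$, so the same choices serve at nearby instants. By compactness, we obtain piecewise constant choices for which the basis matrices have uniformly bounded inverses. Let $S_t^0$ be the matrix of differences divided by $(d+1)^2$, and let $b_t$ be the barycenter of the points $g_t(0,u_i)$. Then $b_t+S^0_t\mathbb B\subset G_t$.

Put $\alpha=\delta/r$. By [A3] there is a measurable $b_t'\in G_t$ such that $\alpha b_t+b_t'$ has zero $\theta$-component. Set
$$(c_t,0)=\frac{\alpha b_t+b_t'}{1+\alpha},\qquad S_t=\frac{\alpha S_t^0}{1+\alpha},$$
and let $P_t$ be the left inverse of $S_t$ that annihilates the completing vectors. This proves (3.7).

*Step 5: A family of competing arcs.* Let $\Delta\subset R$ be a simplex that is a neighborhood of $\hat z$ in $L$. Choose a solution of (3.2) for each vertex and interpolate. We obtain solutions $(\xi_\zeta,y_\zeta)$ with endpoints $\zeta$, affine in $\zeta\in\Delta$, and with a common $\Lambda$. They satisfy
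$$y_\zeta(t)+J_t\xi_\zeta(t)=(\xi_\zeta'(t),\vartheta_\zeta(t)),\qquad\text{where }\vartheta_\zeta(t)\in T^C_{\Phi_t}(0).\tag{3.8}$$
Let $K\ge1$ be a common bound for $|\xi_\zeta(t)|+1$ and the norms of $J_t,c_t,S_t,P_t$. The functions
$$\beta_j(t)=\varepsilon_j^{-1}\max_{\zeta\in\Delta}\operatorname{dist}\big(\varepsilon_j\vartheta_\zeta(t),\Phi_t\big)+\varepsilon_j+\varpi(\sqrt{\varepsilon_j})$$
are positive and uniformly bounded, and tend to $0$ almost everywhere. Define $\rho_j$ and $\mu_j$ by
$$\rho_j'=5K^3(\beta_j+\rho_j),\quad\rho_j(a)=0,\qquad\mu_j=2K^2\varepsilon_j(\beta_j+\rho_j).$$
Then $\rho_j(b)\to0$ and $\|\mu_j\|_\infty=O(\varepsilon_j)$. From now on $j$ is large, and we omit it from the notation.

Let $\Omega$ be the set of arcs $Z$ with $Z(a)=0$ and $|Z'|\le\rho'$ a.e. It is convex, and compact in the uniform norm. For $Z\in\Omega$ put
$$e_Z=(0,Z(b)),\qquad\zeta(Z)=\gamma(\Pi e_Z)-e_Z.$$
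By (3.6), $\zeta(Z)$ lies in $L$, within $(M+1)\rho(b)$ of $z'/\varepsilon$. Hence $\zeta(Z)\in\Delta$, and we may define
$$x_Z=\varepsilon\,(\xi_{\zeta(Z)}+Z).$$
The endpoint pair of $x_Z$ is $\varepsilon\gamma(\Pi e_Z)$, which belongs to $E$. By (3.5) and (3.6), its cost is at most $\varepsilon(-\nu+k_\ell M\rho(b))<0$. Moreover $\|x_Z\|_\infty+\|x_Z'\|_1=O(\varepsilon)$. It remains only to find one $Z\in\Omega$ for which $x_Z$ satisfies the dynamics and the mixed constraint.

*Step 6: Solving the constraint.* Write $\zeta=\zeta(Z)$. Let $\phi_1,\phi_2,\dots$ be measurable selections of $\Phi$ whose values are dense in $\Phi_t$. Apply Lemma 2.2 to the positive parts of
$$\operatorname{dist}\big(\varepsilon\vartheta_\zeta(t),\Phi_t\big)+\varepsilon^2-|\phi_i(t)-\varepsilon\vartheta_\zeta(t)|.$$
This gives an almost continuous function $\phi(t,Z)\in\Phi_t$ with
$$|\phi(t,Z)-\varepsilon\vartheta_\zeta(t)|\le\operatorname{dist}\big(\varepsilon\vartheta_\zeta(t),\Phi_t\big)+\varepsilon^2.\tag{3.9}$$

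For $\eta\in\mathbb B$ define
$$y(t,Z,\eta)=\varepsilon y_\zeta(t)+\mu(t)\big((c_t,0)+S_t\eta\big).$$
This point belongs to $G_t$, because $G_t$ is convex and contains $0$, and $\varepsilon\Lambda+\mu\le1$. Also $|x_Z(t)|+|y|\le\sqrt\varepsilon$. Set
$$\hat g(t,Z,\eta)=(\hat f,\hat\theta)=g_t\big(x_Z(t),\sigma_t(y(t,Z,\eta))\big).$$
From (3.1), (3.8), (3.9) and $|Z(t)|\le\rho(t)$ we obtain
$$\big|\hat g-(\varepsilon\xi_\zeta'+\mu c_t,\ \phi)-\mu S_t\eta\big|\le K\varepsilon(\beta+\rho).\tag{3.10}$$
Consequently the almost continuous map
$$\Psi(t,Z)(\eta)=\mu^{-1}P_t\big[\hat g(t,Z,\eta)-(\varepsilon\xi_\zeta'+\mu c_t,\ \phi)\big]$$
satisfies $|\Psi(t,Z)(\eta)-\eta|\le1/2$. Let $\Sigma(t,Z)$ be given by Proposition 2.3. For $\eta\in\Sigma(t,Z)$, the last property in (3.7) gives $\hat\theta=\phi\in\Phi_t$.

The range of $\Psi(t,Z)$ contains a ball, by degree theory. Hence $P_t$ maps the affine hull of $G_t(x_Z(t))$ onto $\mathbb R^d$. That hull has dimension at most $d+1$, so the fibers of $P_t$ in it are lines or points. The set $\hat g(t,Z,\Sigma(t,Z))$ is a compact connected subset of one such fiber, and is therefore *convex*.

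It follows that
$$F(t,Z)=\big\{\varepsilon^{-1}\hat f(t,Z,\eta)-\xi_\zeta'(t):\eta\in\Sigma(t,Z)\big\}$$
is a nonempty compact convex set. It is measurable in $t$, and for each $Z$, for almost every $t$, $F(t,\cdot)$ is upper semicontinuous at $Z$. By (3.10), its elements have norm at most
$$2K\mu/\varepsilon+K(\beta+\rho)\le\rho'(t).$$

Associate with $Z\in\Omega$ the set of arcs $W$ such that $W(a)=0$ and $W'(t)\in F(t,Z)$ a.e. This is a nonempty convex subset of $\Omega$. The correspondence has closed graph. Indeed, if $W_i$ is associated with $Z_i$ and $(Z_i,W_i)\to(Z,W)$, then $W_i'\to W'$ weakly in $L^1$, while $\operatorname{dist}(W_i'(t),F(t,Z))\to0$ a.e.; Mazur's lemma then gives $W'\in F(\cdot,Z)$ a.e.

The Kakutani–Fan–Glicksberg theorem yields a fixed point $Z$. By Filippov's lemma there is a measurable $\eta(t)\in\Sigma(t,Z)$ with $x_Z'=\hat f(t,Z,\eta(t))$ a.e. With the control $u(t)=\sigma_t(y(t,Z,\eta(t)))$, the process $(x_Z,u)$ is admissible. In view of Step 5, this contradicts local minimality. □

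**Sharpness of the dimension bounds.** The codimension was used twice: to make connected sets of velocities convex in Step 6, and to make a path in $E$ suffice in Step 3. Each use reflects a real obstruction.

**THEOREM 3.2.** *There are problems of each of the following kinds, with $\Phi\equiv\{0\}$ and $\ell$ linear, having a local minimum that satisfies* [A1]–[A4] *but not the multiplier rule:*

(i) *$d=n+\kappa-2$ and $\kappa=1$; $f$ and $\theta$ are autonomous and $C^\infty$; the initial point is fixed and the final point is free.*

(ii) *$d=n+\kappa-2$; $f$ and $\theta$ are autonomous polynomials; $E$ is semialgebraic.*

(iii) *$\dim G_t(x)\le d+1$ for all $t$ and $x$; $E$ is semialgebraic.*

*In* (i), *the rule fails even if* (2.4) *is required only for those $u$ that satisfy the mixed constraint. In* (ii) *and* (iii), *it fails even if $N^L_E$ is replaced by $N^C_E$.*

By (i), neither dimension bound in Theorem 3.1 can be relaxed by one. By (iii), the convexity of $E$ cannot be omitted from (b). Examples of any codimension greater than two result from adjoining constant state variables.

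*Proof.* In all three examples $[a,b]=[0,1]$, the state is $x=(s,y)\in\mathbb R\times\mathbb R^2$, the cost is $-s(1)$, and the reference process is zero. We identify $\mathbb R^2$ with $\mathbb C$ and write $p=(p_s,p_y)$.

(i) Let $\chi(\tau)=e^{-1/\tau}$ for $\tau>0$, and $\chi(\tau)=0$ otherwise. With controls $(u,v)\in[-1,1]^2$ and initial condition $x(0)=0$, consider
$$s'=v,\qquad y'=\chi(s^2)\,e^{i\pi u/s},$$
$$\theta=u\,\chi(u^2-s^2)+\chi(|y|^2)\Big(u-s\sin\frac1{|y|}\Big)=0.$$
A product is understood to be zero when its factor $\chi$ is zero. All these functions are then $C^\infty$. At $x=0$ we have $g=(v,0,u\chi(u^2))$, a homeomorphism of the square onto a rectangle in $\mathbb R^4$. So [A1]–[A4] hold, with $d=2$ and $n+\kappa=4$.

We show that zero is the only admissible process. When $y\ne0$, the function $\theta$ is strictly increasing in $u$ and vanishes at $u=s\sin(1/|y|)$. Thus the component $y$ of an admissible arc is $1$-Lipschitz and satisfies
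$$y'=\chi(s^2)\,V(|y|)\quad\text{a.e. where }y\ne0,\qquad V(\rho):=e^{i\pi\sin(1/\rho)}.$$

Suppose that $y\not\equiv0$, and put $\rho_k=1/(2\pi k)$. For every large $k$ there is a compact time interval $I_k$ on which $|y|$ passes from $\rho_{k+1}$ to $\rho_k$, lying strictly between these values in the interior. The interiors of these intervals are disjoint.

We claim that $I_k$ has length at least $\rho_{k+1}$. If not, let $\omega$ be the direction of $y$ at the start of $I_k$. Then $\langle y(t),\omega\rangle$ has a positive lower bound on $I_k$. Since $V$ maps $(\rho_{k+1},\rho_k)$ onto the unit circle, there is $\bar\rho$ in that interval with $V(\bar\rho)=-\omega$. Therefore $\langle y,y'\rangle\le0$ at almost all instants of $I_k$ at which $|y|$ is sufficiently near $\bar\rho$. This prevents $|y|$ from rising through the level $\bar\rho$, and the claim follows.

Since $\sum\rho_k=\infty$, the intervals $I_k$ cannot all fit in $[0,1]$. Hence $y\equiv0$. Now $|y'|=\chi(s^2)$ forces $s\equiv0$, and then $u=v=0$. The zero process is thus optimal.

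Along it $D_xg=0$, so (2.1) and (2.3) give $p_s\equiv\lambda_0$ and $p_y\equiv0$. The control $(u,v)=(0,1)$ satisfies the mixed constraint at $x=0$, and (2.4) for this control reads $\lambda_0\le0$. This contradicts nontriviality.

(ii), (iii) The two examples share an endpoint set. For $z\in\mathbb R^2$, let $\Gamma_0(z)$ be the unit circle if $|z|\le1$, and otherwise the arc
$$\Gamma_0(z)=\Big\{\omega:\ |\omega|=1,\ \big|\omega-z/|z|\big|\ge\sqrt2\,\min(1,|z|-1)\Big\}.$$
Its endpoints have arguments $\arg z\pm2\arcsin\big(\min(1,|z|-1)/\sqrt2\big)$. So $\Gamma_0$ is $3$-Lipschitz for the Hausdorff distance. Define $\Gamma(s,z)=s^8\,\Gamma_0(z/s^6)$ for $s\ne0$, and $\Gamma(0,z)=\{0\}$. Let
$$E=\{(s_0,y_0,s_1,y_1):y_0\in\Gamma(s_1,y_1)\}.$$
This set is closed and semialgebraic. Any of its points with $s_1\ne0$ satisfies
$$y_0\ne0,\qquad\text{and}\qquad|y_1|\ge2s_1^6\ \Longrightarrow\ \langle y_0,y_1\rangle\le0.\tag{3.11}$$

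The multifunction $\Gamma$ is continuous. Away from $s=0$, its local Lipschitz constant is at most $3s^2+8|s|^7+18|s||z|$. Hence it is Lipschitz near the origin, with a constant that tends to zero as the neighborhood shrinks.

For a proximal normal to the graph of a $k$-Lipschitz multifunction, the component dual to the argument has norm at most $k$ times that of the component dual to the value. It follows that only the $y_0$-component of an element of $N^L_E(0)$, or of $N^C_E(0)$, can be nonzero. With either cone, (2.1) implies
$$p_s(0)=0,\qquad p_s(1)=\lambda_0,\qquad p_y(1)=0.\tag{3.12}$$

For (ii), take $u$ in the unit disc, $v\in[-1,1]$, and
$$s'=v,\qquad y'=s^2u,\qquad\theta=|u|^2u-y=0.$$
Then [A1]–[A4] hold, with $d=3$ and $n+\kappa=5$. Let an admissible arc have $0<|s(1)|\le1$. Then $y(0)\ne0$, and $y$ moves outward along a ray, with $(|y|^{2/3})'=2s^2/3$. Since $s$ is $1$-Lipschitz, we obtain
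$$\langle y(0),y(1)\rangle>0,\qquad|y(1)|^{2/3}\ge\tfrac29|s(1)|^3.$$
When $|s(1)|$ is small, this contradicts (3.11).

For (iii), write $y=(y^1,y^2)$, and put $a_1(t)=(1-2t)_+$ and $a_2(t)=(2t-1)_+$. Take $u\in[-1,1]$ and
$$s'=0,\qquad(y^k)'=s^2a_k(t)u\quad(k=1,2),\qquad\theta=u^3-a_1(t)y^1-a_2(t)y^2=0.$$
Then [A1]–[A4] hold with $d=1$, and every $G_t(x)$ lies in a plane. Admissible arcs satisfy $(y^k)'=s^2a_k^{4/3}(y^k)^{1/3}$. If $y^k(0)\ne0$, then $y^k$ keeps its sign and $|y^k(1)|^{2/3}\ge s^2/7$. For small $s\ne0$, this again contradicts (3.11).

In both examples, therefore, all admissible arcs near zero have $s(1)=0$, and the zero process is a local minimum. In both, (2.3) makes $p_s$ constant, so that $p_s=\lambda_0=0$ by (3.12). Then $\langle p,f\rangle$ vanishes at $x=0$ for every control, and (2.4) and (2.5) force $\lambda=0$. Finally (2.3) and (3.12) give $p_y=0$, contradicting nontriviality. □

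**Remark on approximate convexity.** In example (i), the set $G_t(x)$ is within Hausdorff distance $\chi(s^2)$ of the convex set $[-1,1]\times\{0\}\times\theta(x,U)$. Thus the convexity hypothesis of [8, Theorem 3.1] cannot be replaced by convexity up to an error that vanishes to infinite order along $x_*$. The example relies on flat functions. We do not know whether the rule can fail under [A1]–[A4] for analytic data with $E$ convex.

**Remark on [A4].** The requirement that $g_t(x_*(t),\cdot)$ be one-to-one cannot be deleted, even in codimension zero. On $[0,1]$, with a scalar state, minimize $x(1)-2x(0)$ subject to
$$x'=v+xu,\qquad u^2(1-u)+x^2=0,\qquad(u,v)\in[0,2]\times[0,1],\qquad x(0)\ge0.$$
The zero process satisfies [A1]–[A3], and $G_t(0)=[0,1]\times[-4,4/27]$. Admissible arcs are nonnegative, and $u>1$ wherever $x>0$. Hence $x'\ge x$ a.e., and the zero process is optimal. But (2.1) and (2.3) require $p\equiv-\lambda_0$ and $p(0)\le-2\lambda_0$, so that $\lambda_0=0$ and $p=0$.
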